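# Optimal Global Rates for the Inexact Power Proximal Point and Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best global rate obtainable from inexact steps of the power *Proximal Point Method* (PPM), whose prox-term is the $(p+1)$-th power of the $\ell_r$-norm, $r\in\{2,p+1\}$. Oikonomidis, Bodard, Laude and Patrinos proved the rate $\mathcal O(K^{-p})$ when step $k$ uses an $\varepsilon_k$-subgradient with $\varepsilon_k=c/(k+1)^{p+1}$. We keep their subproblem, step-size and tolerance, change only the averaging between steps, and obtain $\mathcal O(K^{-p-1/r})$. No deterministic or randomized method has a better dimension-free rate. More generally, we find the minimax error at every tolerance level, up to a factor $C^p$ with $C$ universal. The method needs no line search, function values or bounded level-sets. For the power *Augmented Lagrangian Method* (ALM), the improved rate holds for the primal-dual gap and, under linear equality constraints, for infeasibility and primal suboptimality.

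**AMS Subject Classification:** 65K05 · 90C25 · 90C60

## 1 Introduction

The ALM of Hestenes and Powell [12, 22] alternates between minimizing a penalized Lagrangian and updating a multiplier. For convex problems, the multipliers follow the PPM on the dual [23]. A penalty with exponent between one and two, as studied by Bertsekas [2], corresponds to a dual prox-term with exponent $p+1\ge2$, a case of Luque's nonlinear PPM [15]. See [14] for recent results under uniform convexity. Since the subproblems are solved iteratively, the relevant question is how fast one can converge with a prescribed accuracy per step.

Oikonomidis, Bodard, Laude and Patrinos [21] studied this question for the $\ell_r$-norm, $r\in\{2,p+1\}$, building on [10]. With step-size $\lambda$, tolerances $\varepsilon_k=c/(k+1)^{p+1}$ and averaging towards the initial point, their main result [21, Theorem 3.3] gives

$$
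\psi(y^K)-\psi(y^\star)\le\frac{\lambda^{-p}(p+1)^p\|y^0-y^\star\|_r^{p+1}+c}{K^p}.\tag{1.1}
$$

Without averaging, the radius of a level-set replaces the initial distance.

More accurate steps permit acceleration. In the Euclidean case this is due to Güler [11], Monteiro and Svaiter [16] and Nesterov [19, 20], and Carmon et al. [3] removed the line search. For $\ell_r$-norms, Adil et al. [1] and Contreras, Guzmán and Martínez-Rubio [6] obtain $\mathcal O(K^{-p-(p+1)/r})$. The former use exact steps, and the latter need errors that are small relative to the step length. Chen et al. [5] allow an additive residual in the Euclidean optimality condition, which is a different error model.

These results do not improve (1.1) under its own hypotheses. In the usual accelerated analysis, absolute errors accumulate to order $K\varepsilon_K$, which is again $K^{-p}$. For gradient methods, Devolder, Glineur and Nesterov [7, 8] balance acceleration against error accumulation by *intermediate* methods; see also [13]. For $p=1$ our bounds are the proximal counterpart of theirs. For $p>1$ the optimal balance was, to our knowledge, unknown. One difficulty is that the effective step-size depends on the outcome of the step.

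Our contributions are the following:

- Under the hypotheses of (1.1), a scheme with a moving anchor satisfies
$$
\psi(y^K)-\psi(y^\star)\le(2^{10}p)^p\,\frac{\lambda^{-p}\|y^0-y^\star\|_r^{p+1}+c}{K^{p+1/r}}.\tag{1.2}
$$
It solves one subproblem per iteration and uses no estimate of $\|y^0-y^\star\|_r$. If the initial distance is measured in the Euclidean norm, the exponent $p+\frac12$ is attained for both prox-terms.
- We prove a matching lower bound for all randomized methods and all tolerance levels. The closest earlier bound for this oracle [1] concerns exact steps and zero-respecting methods.
- We transfer the improved rates to the power ALM under both stopping criteria of [21].

Section 2 sets up the problem. Section 3 proves the upper and lower bounds, Section 4 treats the ALM, and Section 5 concludes.

### Notation

We write $\Gamma_0(\mathbb R^m)$ for the proper, lower semicontinuous convex functions, $\delta_Y$ for the indicator of a set $Y$, and $t_+=\max\{t,0\}$. The inclusion $v\in\partial_\varepsilon\psi(u)$ means that $u\in\operatorname{dom}\psi$ and $\psi(y)\ge\psi(u)+\langle v,y-u\rangle-\varepsilon$ for all $y$.

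Throughout, $p\ge1$, $q=1/p$, $\lambda>0$ and $r\in\{2,p+1\}$. We put $\|\cdot\|=\|\cdot\|_r$, with dual norm $\|\cdot\|_*$. Initial distances are measured in $\|\cdot\|_\nu$ for a fixed $\nu\in[2,r]$. The setting of [21] is $\nu=r$.

## 2 Inexact power proximal steps and the augmented Lagrangian

### 2.1 Primal and dual problems

Consider the minimization of $f(x)+g(\mathcal A(x))$, where $f\in\Gamma_0(\mathbb R^n)$, $g\in\Gamma_0(\mathbb R^m)$ and $\mathcal A:\mathbb R^n\to\mathbb R^m$. The Lagrangian and the dual function are

$$
L(x,y)=f(x)+\langle\mathcal A(x),y\rangle-g^*(y)\quad(x\in\operatorname{dom}f),\qquad\varrho(y)=\inf_xL(x,y).
$$

We assume that $L(\cdot,y)$ is convex for $y\in\operatorname{dom}g^*$ and that $L$ has a saddle-point $(x^\star,y^\star)$. The prox-term and the power augmented Lagrangian are given by

$$
\phi=\tfrac1{p+1}\|\cdot\|^{p+1},\qquad\Phi=\lambda^{-p}\phi,\qquad L_\lambda(x,w)=\max_\eta\,\{L(x,\eta)-\Phi(w-\eta)\}.
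$$

### 2.2 Inexact steps

Let $\psi\in\Gamma_0(\mathbb R^m)$ have a minimizer $y^\star$. In the ALM, $\psi=-\varrho$. An *$\varepsilon$-step at $w$* is a pair $(u,v)$ with

$$
v\in\partial_\varepsilon\psi(u),\qquad u=w-\lambda\nabla\phi^*(v).\tag{2.1}
$$

This is the step of [21, Algorithm 1]. For $\varepsilon=0$, the point $u$ minimizes $\psi+\Phi(w-\cdot)$.

Since $\langle v,w-u\rangle=\lambda\|v\|_*^{q+1}$, the affine function $\ell=\psi(u)-\varepsilon+\langle v,\cdot-u\rangle$ satisfies

$$
\ell\le\psi,\qquad\nabla\ell=v,\qquad\psi(u)\le\ell(w)-\lambda\|v\|_*^{q+1}+\varepsilon.\tag{2.2}
$$

Our upper bound uses only (2.2).

The method of [21] takes its step at $w^k=\theta_ky^k+(1-\theta_k)y^0$ and uses the result as $y^{k+1}$. No choice of $\theta_k\in[0,1]$ improves the exponent in (1.1).

**Example 2.1** (fixed anchor). Let $m=1$, $y^0=0$ and $\psi(y)=G|y-R|$, with $\lambda G^q=R/(2K)$. Exact steps have length at most $R/(2K)$, so $|y^K|\le R/2$. Hence $\psi(y^K)-\min\psi\ge\lambda^{-p}(R/2)^{p+1}K^{-p}$.

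## 3 Optimal convergence of the power proximal point method under inexactness

The worst-case error after $K$ steps will be described by

$$
\mathcal E_K(R,\varepsilon):=\max\left\{\frac{R^{p+1}}{\lambda^pK^{(p+1)/\nu}}\min\Big\{1,\frac pK\Big\}^p,\ \ \frac R{K^{1/\nu}}\Big(\frac\varepsilon\lambda\Big)^{\frac p{p+1}},\ \ \varepsilon\right\}.\tag{3.1}
$$

Both bounds use the classical inequality

$$
(|a|^{t-2}a-|b|^{t-2}b)(a-b)\ge2^{2-t}|a-b|^t\qquad(a,b\in\mathbb R,\ t\ge2).\tag{3.2}
$$

### 3.1 Faster global convergence under ε-subgradients

Let $\omega(y)=\frac{2^{\nu-2}}\nu\|y-y^0\|_\nu^\nu$. Integrating (3.2) in each coordinate and using $\|\cdot\|_\nu\ge\|\cdot\|$ gives

$$
\omega(y)\ge\omega(z)+\langle\nabla\omega(z),y-z\rangle+\tfrac1\nu\|y-z\|^\nu.\tag{3.3}
$$

Given tolerances $\varepsilon_k\ge0$ and a parameter $D>0$, set $N=3p+1$ and

$$
h_k=\frac D{(k+1)^{1/\nu}},\qquad\bar\tau_k=1-\Big(\frac k{k+2}\Big)^N,\qquad\tau_k=\min\Big\{1,\max\Big\{\bar\tau_k,\frac{(\lambda^p\varepsilon_k)^{1/(p+1)}}{h_k}\Big\}\Big\}.\tag{3.4}
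$$

---

**Algorithm 1.** Inexact power proximal point method with a moving anchor

Choose $y^0\in\mathbb R^m$ and set $z^0=y^0$, $A_0=0$. For $k=0,1,\dots$:

1. Set $w^k=(1-\tau_k)y^k+\tau_kz^k$.
2. Compute an $\varepsilon_k$-step $(u^k,v^k)$ at $w^k$.
3. With $s_k=\lambda\|v^k\|_*^q$, set
$$
B_k=\min\Big\{\frac{A_k}{1-\tau_k},\ \frac{(k+1)\lambda^p}{\tau_k^\nu s_k^{p+1-\nu}},\ \frac{D^\nu}{\varepsilon_k}\Big\},\qquad a_k=\tau_kB_k,\qquad A_{k+1}=A_k+a_k.\tag{3.5}
$$
4. Update
$$
y^{k+1}=y^k+\frac{B_k}{A_{k+1}}(u^k-y^k),\qquad z^{k+1}=\operatorname*{arg\,min}_y\Big\{\sum_{i\le k}a_i\langle v^i,y\rangle+(k+2)\omega(y)\Big\}.
$$

---

In (3.5), a fraction with zero denominator is $+\infty$, and $0^0=1$. All three entries can be infinite only if $k=0$, $\varepsilon_0=0$ and $v^0=0$. Then $u^0$ is a minimizer and we stop, so we exclude this case. The update of $z^{k+1}$ has a closed form in each coordinate.

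The use of two weights $a_k\le B_k$ comes from intermediate gradient methods [7], and the growing regularizer from dual averaging [18]. Reducing the weight of an unexpectedly long step is the damping idea of [3]. The new ingredients are the rule (3.5), which works with the predetermined schedule (3.4), and the counting argument that bounds $A_K$ from below.

Let $\ell_k$ be the affine function in (2.2) for step $k$, and put

$$
\pi_k=\lambda\|v^k\|_*^{q+1}=s_k\|v^k\|_*=\lambda^{-p}s_k^{p+1}.
$$

**Lemma 3.1.** *For all $K\ge1$ and $y\in\mathbb R^m$,*

$$
A_K\psi(y^K)+\frac1\nu\sum_{k<K}B_k\pi_k\le\sum_{k<K}a_k\ell_k(y)+K\big(\omega(y)+D^\nu\big).
$$

*Proof.* The three entries of (3.5) ensure, respectively,

$$
B_k\le A_{k+1},\qquad B_k\pi_k\tau_k^\nu\le(k+1)s_k^\nu,\qquad B_k\varepsilon_k\le D^\nu.\tag{3.6}
$$

Since $\ell_k$ is affine, $B_k\ell_k(w^k)=(B_k-a_k)\ell_k(y^k)+a_k\ell_k(z^k)$. Convexity and (2.2) therefore give

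$$
\begin{aligned}
A_{k+1}\psi(y^{k+1})&\le(A_{k+1}-B_k)\psi(y^k)+B_k\big(\ell_k(w^k)-\pi_k+\varepsilon_k\big)\\
&\le A_k\psi(y^k)+a_k\ell_k(z^k)-B_k\pi_k+D^\nu.
\end{aligned}\tag{3.7}
$$

For $k=0$ we have $\tau_0=1$, so all terms containing $\psi(y^0)$ have coefficient zero and are omitted.

Fix $y$ and let $d=\|y-z^k\|$. If $s_k>0$, Young's inequality and (3.6) yield

$$
a_k\|v^k\|_*d=B_k\pi_k\frac{\tau_kd}{s_k}\le\frac{k+1}\nu d^\nu+\Big(1-\frac1\nu\Big)B_k\pi_k.
$$

If $s_k=0$, then $v^k=0$ and the resulting inequality is trivial. The function $\Psi_k=\sum_{i<k}a_i\ell_i+(k+1)\omega$ is minimized at $z^k$, so (3.3) gives $\Psi_k(y)\ge\Psi_k(z^k)+\frac{k+1}\nu d^\nu$. Consequently

$$
\Psi_k(y)+a_k\ell_k(y)\ge\Psi_k(z^k)+a_k\ell_k(z^k)-\Big(1-\frac1\nu\Big)B_k\pi_k.\tag{3.8}
$$

Put $P_k=A_k\psi(y^k)+\frac1\nu\sum_{i<k}B_i\pi_i-kD^\nu$, so that $P_0=0=\Psi_0(z^0)$. If $P_k\le\Psi_k(z^k)$, then (3.7) and (3.8) imply $P_{k+1}\le\Psi_k(y)+a_k\ell_k(y)$ for all $y$. This is the claim for $K=k+1$. As $\omega\ge0$, it also implies $P_{k+1}\le\Psi_{k+1}(z^{k+1})$, which closes the induction. ∎

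**Theorem 3.2.** *Suppose that $(k+1)^{3p}\varepsilon_k$ is nondecreasing, and let $R\ge\|y^0-y^\star\|_\nu$. For all $K\ge1$ and all $y$ with $\|y-y^0\|_\nu\le R$, Algorithm 1 satisfies*

$$
\psi(y^K)-\frac1{A_K}\sum_{k<K}a_k\ell_k(y)\le\Delta_K(R):=2^{9p}\Big(1+\frac RD\Big)^{p+1}\mathcal E_K(D,\varepsilon_{K-1}).\tag{3.9}
$$

*In particular, $\psi(y^K)-\psi(y^\star)\le\Delta_K(R)$. The same holds if step 2 returns any pair for which an affine function $\ell_k$ satisfying (2.2) exists.*

*Proof.* Put $Q=2(R+D)$, $\Lambda=Q^\nu(D/Q)^{p+1}$ and $E_K=\mathcal E_K(D,\varepsilon_{K-1})$. Since $\nu\le2^{\nu-1}$,

$$
\omega(y)+D^\nu\le\frac{Q^\nu}{2\nu}\qquad\text{whenever }\|y-y^0\|_\nu\le R.\tag{3.10}
$$

By Lemma 3.1, it remains to bound $A_K$ from below.

*Step 1: most indices are good.* Call $k$ *good* if $B_k\pi_k\le Q^\nu$. We have $\ell_k(y^\star)\le\psi(y^\star)\le\psi(y^K)$, so Lemma 3.1 at $y^\star$ gives $\sum_{k<K}B_k\pi_k\le KQ^\nu/2$. Thus, for every $K$, more than $K/2$ of the indices below $K$ are good. In particular, the good indices $k_0<k_1<\cdots$ satisfy

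$$
j\le k_j\le2j.\tag{3.11}
$$

*Step 2: progress at a good index.* Let $k$ be good. If the first entry attains the minimum in (3.5), then $k\ge1$ and

$$
A_{k+1}=\frac{A_k}{1-\tau_k}\ge\Big(1+\frac2k\Big)^NA_k.\tag{3.12}
$$

If the second entry attains it, then $(k+1)(s_k/\tau_k)^\nu=B_k\pi_k\le Q^\nu$, that is, $s_k\le\tau_kQ(k+1)^{-1/\nu}$. As $\nu\le p+1$,

$$
a_k\ge\lambda^p\tau_k^{-p}Q^{\nu-p-1}(k+1)^{(p+1)/\nu}=\frac\Lambda{\lambda^{-p}\tau_k^ph_k^{p+1}}.
$$

If the third entry attains it, then $a_k=D^\nu\tau_k/\varepsilon_k\ge\Lambda/(\varepsilon_k/\tau_k)$.

The schedule (3.4) controls both denominators:

$$
\lambda^{-p}\tau_k^ph_k^{p+1}\le\max\Big\{\lambda^{-p}\bar\tau_k^ph_k^{p+1},\ h_k\Big(\frac{\varepsilon_k}\lambda\Big)^{\frac p{p+1}}\Big\},\qquad
\frac{\varepsilon_k}{\tau_k}\le\max\Big\{\varepsilon_k,\ h_k\Big(\frac{\varepsilon_k}\lambda\Big)^{\frac p{p+1}}\Big\}.
$$

Bernoulli's inequality gives $\bar\tau_k\le\min\{1,\frac{2N}{k+2}\}\le8\min\{1,\frac p{k+1}\}$. Hence both denominators are at most $8^pE_{k+1}$.

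The sequence $K^{3p}E_K$ is nondecreasing. For the first term of (3.1) this follows from $(p+1)/\nu\le p$. For the other two it follows from the assumption on $\varepsilon_k$ and $1/\nu\le3p/(p+1)$.

Now fix $K$ and put $t=\Lambda/(8^pK^{3p}E_K)$. We have shown that every good $k<K$ satisfies (3.12) or

$$
A_{k+1}\ge A_k+t(k+1)^{N-1}.\tag{3.13}
$$

*Step 3: growth of the weights.* We claim that $A_{k_j+1}\ge t(j+1)^N/N$ whenever $k_j<K$. For $j=0$ we have $k_0=0$, so (3.13) applies and gives the claim.

Let $j\ge1$. By induction and monotonicity, $A_{k_j}\ge tj^N/N$. In case (3.12), this quantity is multiplied by at least $(1+1/j)^N$, by (3.11). In case (3.13), it increases by at least

$$
t(j+1)^{N-1}\ge\frac tN\big((j+1)^N-j^N\big).
$$

The claim follows in both cases.

More than $K/2$ good indices lie below $K$, so

$$
A_K\ge\frac tN\Big(\frac K2\Big)^N=\frac{\Lambda K}{2N\,64^pE_K}.
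$$

By Lemma 3.1 and (3.10), the left-hand side of (3.9) is at most

$$
\frac{KQ^\nu}{2\nu A_K}\le\frac{2N}\nu\,128^p\Big(1+\frac RD\Big)^{p+1}E_K.
$$

Finally, $\nu\ge2$ and $N=1+3p\le4^p$. ∎

For polynomial tolerances, $D$ can be chosen from the known data. Define

$$
\mu(\alpha)=\min\Big\{p+\frac{p+1}\nu,\ \ \frac{\alpha p}{p+1}+\frac1\nu,\ \ \alpha\Big\}.
$$

**Corollary 3.3.** *Let $\varepsilon_k=c/(k+1)^\alpha$ with $c\ge0$ and $0\le\alpha\le3p$. Take $D=(\lambda^pc)^{1/(p+1)}$ if $c>0$, and any $D>0$ otherwise. Then $\Delta_K(R)$ in Theorem 3.2 can be replaced by*

$$
(2^{10}p)^p\,\frac{\lambda^{-p}R^{p+1}+c}{K^{\mu(\alpha)}}.
$$

*In particular, $\mu(p+1)=p+1/\nu$, which proves (1.2).*

*Proof.* If $c>0$, substitution gives $\mathcal E_K(D,cK^{-\alpha})\le p^pcK^{-\mu(\alpha)}$. Moreover, $c(1+R/D)^{p+1}\le2^p(c+\lambda^{-p}R^{p+1})$. If $c=0$, the iterates do not depend on $D$, and we let $D\to0$ in (3.9). ∎

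The exponent reaches that of exact steps at $\alpha=(p+1)(1+1/\nu)$, which is at most $3p$. Larger $\alpha$ are therefore covered by running the method with $\alpha=3p$.

For instance, let $p=2$ and $r=2$. Tolerances of order $k^{-3}$ give the rate $K^{-5/2}$, compared with $K^{-2}$ in (1.1). The rate $K^{-2}$ needs only tolerances of order $k^{-9/4}$.

### 3.2 A matching lower bound

A *$K$-step method* starts from $y^0=0$ and chooses points $w^0,\dots,w^K$. For $k<K$, an oracle returns an $\varepsilon$-step at $w^k$ and the value $\psi(w^k)$. Each $w^k$ is an arbitrary measurable function of the earlier answers and a random seed. The output is $w^K$, and the method may know all parameters.

Our instance adapts the max-functions of Nemirovski and Yudin [17], variants of which were used for ball and proximal oracles in [1, 4]. Hiding the pieces at random is standard [9, 24].

Let $m=(K+1)M$ and split the coordinates into blocks $I_0,\dots,I_K$ of size $M$. Choose an index $j_i\in I_i$ in each block and slopes $G_0\ge\dots\ge G_K>0$. With $h=R(K+1)^{-1/\nu}$, define

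$$
Y=\Big\{y\ge0:\sum_{j\in I_i}y_j\le h\text{ for all }i\Big\},\qquad\psi_k(y)=\delta_Y(y)+\max_{0\le i\le k}G_i(h-y_{j_i}),\qquad\psi=\psi_K.
$$

On $Y$, piece $i$ takes values in $[0,G_ih]$. Thus $\min\psi=0$, attained at $y^\star=h\sum_ie_{j_i}$, where $e_j$ are the unit vectors and $\|y^\star\|_\nu=R$. Moreover,

$$
\psi_k\le\psi\le\max\{\psi_k,\ G_{k+1}h\}\qquad(k<K).\tag{3.14}
$$

Let $\bar w$ denote the $\ell_r$-projection of $w$ onto $Y$. It is computed block by block and does not depend on the indices $j_i$.

**Lemma 3.4.** *If $(u,v)$ is the exact step for $\psi_k$ at $w$, then $u_{j_k}\le\bar w_{j_k}+2\lambda G_k^q$.*

*Proof.* Suppose that $d=u_{j_k}-\bar w_{j_k}>0$. Let $\tilde u\in Y$ agree with $\bar w$ on $I_k$ and with $u$ elsewhere. Since $v\in\partial\psi_k(u)$,

$$
\langle v,\tilde u-u\rangle\le\psi_k(\tilde u)-\psi_k(u)\le G_kd.
$$

Let $J$ be the gradient of $\frac1r\|\cdot\|^r$, so that $v=\lambda^{-p}\|w-u\|^{p+1-r}J(w-u)$. Optimality of the projection on block $I_k$ gives $\langle J(w-\tilde u),\tilde u-u\rangle\ge0$. Together with (3.2), this yields

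$$
\langle J(w-u),\tilde u-u\rangle\ge2^{2-r}\|\tilde u-u\|^r\ge2^{2-r}d^r.
$$

Also $\|w-\tilde u\|\le\|w-u\|$, so $d\le\|u-\tilde u\|\le2\|w-u\|$. Combining these estimates gives $G_kd\ge\lambda^{-p}2^{1-p}d^{p+1}$, and hence $d\le2\lambda G_k^q$. ∎

**Theorem 3.5.** *Let $K\ge1$, $R>0$ and $\varepsilon\ge0$. There is a dimension $m$ with the following property. For every $K$-step method there are a polyhedral $\psi\in\Gamma_0(\mathbb R^m)$, with a minimizer satisfying $\|y^0-y^\star\|_\nu=R$, and an $\varepsilon$-step oracle for $\psi$, such that with probability at least $\frac12$,*

$$
\psi(w^K)-\psi(y^\star)\ge2^{-5p}\,\mathcal E_K(R,\varepsilon).
$$

*Proof. Step 1: the slopes.* We first find $\hat G_0\ge\dots\ge\hat G_K>0$ with

$$
\hat G_{k+1}h\le\hat G_k(h-2\lambda\hat G_k^q)_++\varepsilon\quad(k<K),\qquad\hat G_Kh\ge2^{-4p}\mathcal E_K(R,\varepsilon).\tag{3.15}
$$

According to whether the first, second or third term of (3.1) is largest, take

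$$
\hat G_k=\Big(\frac{ph}{4\lambda(k+p)}\Big)^p,\qquad\hat G_k=\Big(\frac\varepsilon{2\lambda}\Big)^{\frac p{p+1}},\qquad\text{or}\qquad\hat G_k=\frac\varepsilon h.
$$

For the first choice, the recursion in (3.15) follows from

$$
\frac{\hat G_{k+1}}{\hat G_k}=\Big(1+\frac1{k+p}\Big)^{-p}\le\Big(1+\frac p{k+p}\Big)^{-1}\le1-\frac p{2(k+p)}=1-\frac{2\lambda\hat G_k^q}h.
$$

For the other choices it follows from $2\lambda\hat G_k^{q+1}=\varepsilon$ and $\hat G_kh=\varepsilon$, respectively. The bound on $\hat G_Kh$ follows from $h\ge2^{-1/2}RK^{-1/\nu}$ and $\frac p{K+p}\ge\frac12\min\{1,\frac pK\}$.

Set $G_k=(3/4)^{k/K}\hat G_k$. These slopes decrease strictly and satisfy the recursion in (3.15) strictly. Hence there is $\gamma\in(0,h/3]$ such that, for all $k<K$,

$$
G_{k+1}h\le G_k(h-\gamma),\qquad G_{k+1}h\le G_k(h-\gamma-2\lambda G_k^q)_++\varepsilon.\tag{3.16}
$$

Take $M\ge2(K+1)h/\gamma$, and draw the indices $j_i\in I_i$ independently and uniformly.

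*Step 2: the oracle.* At call $k$, the oracle computes the exact step $(u,v)$ for $\psi_k$. If $\psi(u)\le\psi_k(u)+\varepsilon$, it returns this pair. This is an $\varepsilon$-step for $\psi$, because

$$
\psi\ge\psi_k\ge\psi(u)-\varepsilon+\langle v,\cdot-u\rangle.
$$

Otherwise it returns the exact step for $\psi$.

*Step 3: an auxiliary run.* Run the method with the same seed, but always answer call $k$ by the exact step $(u^k,v^k)$ for $\psi_k$ and the value $\psi_k(w^k)$. In this run, $w^k$ depends only on the seed and on $j_0,\dots,j_{k-1}$. At most $h/\gamma$ entries of $\bar w^k$ in block $I_k$ exceed $\gamma$. By the union bound, the event

$$
\bar w^k_{j_k}\le\gamma\quad\text{for all }k=0,\dots,K\tag{3.17}
$$

has probability at least $\frac12$.

Assume (3.17) and let $k<K$. Lemma 3.4 gives $\psi_k(u^k)\ge G_k(h-\gamma-2\lambda G_k^q)_+$. By (3.14) and (3.16), it follows that $\psi(u^k)\le\psi_k(u^k)+\varepsilon$.

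Moreover, for every $k\le K$ either $w^k\notin Y$ or $w^k=\bar w^k$. In both cases $\psi_k(w^k)\ge G_k(h-\gamma)$, and so $\psi(w^k)=\psi_k(w^k)$, again by (3.14) and (3.16).

By induction, the true and auxiliary runs coincide on the event (3.17). There,

$$
\psi(w^K)\ge G_K(h-\gamma)\ge\tfrac12\hat G_Kh\ge2^{-5p}\mathcal E_K(R,\varepsilon).
$$

Averaging over the indices gives one fixed choice for which this holds with probability at least $\frac12$ over the seed. ∎

Theorem 3.2 with $D=R$ and Theorem 3.5 place the minimax error at constant tolerance $\varepsilon$ between

$$
2^{-5p}\mathcal E_K(R,\varepsilon)\qquad\text{and}\qquad2^{10p+1}\mathcal E_K(R,\varepsilon).
$$

For $\varepsilon_k=c/(k+1)^\alpha$ with $c>0$, an oracle with $\varepsilon=cK^{-\alpha}$ is admissible at all steps $k<K$. Hence the exponent $\mu(\alpha)$ is optimal, and in particular so is the exponent in (1.2).

**Remark 3.6** (ε-proximal points). The second error model of [21] supplies only a point $u$ with $\Phi(u-\hat u)\le\varepsilon$, where $\hat u$ is the exact proximal point. Such points alone do not allow a faster rate.

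Indeed, let $\psi_\pm(y)=G|y\mp R|$ with $\lambda G^{q+1}=\varepsilon$. The answer $u=w$ is always admissible for both functions. Their envelopes $\min_\eta\{\psi_\pm(\eta)+\Phi(\cdot-\eta)\}$ are at least $\psi_\pm-\varepsilon$, so any output has envelope gap at least $GR-\varepsilon$ for one of them. For $\varepsilon=cK^{-p-1}$ this is of order $K^{-p}$, the rate of [21, Theorem 3.5].

## 4 The inexact power augmented Lagrangian method with a moving anchor

### 4.1 Stopping criteria

Let $\psi=-\varrho$. We implement step 2 of Algorithm 1 by

$$
x^{k+1}\approx\operatorname*{arg\,min}_xL_\lambda(x,w^k),\qquad v^k=-\nabla_yL_\lambda(x^{k+1},w^k),\qquad u^k=w^k-\lambda\nabla\phi^*(v^k).
$$

The inner solver uses one of the two criteria of [21]:

$$
L(x^{k+1},u^k)\le\inf L(\cdot,u^k)+\varepsilon_k,\tag{C1}
$$

$$
L_\lambda(x^{k+1},w^k)\le\inf L_\lambda(\cdot,w^k)+\varepsilon_k.\tag{C2}
$$

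If $\operatorname{dom}f$ is bounded, both can be certified by a small subgradient of $L_\lambda(\cdot,w^k)$ [21, Proposition 4.1(iii)].

Let $F(w)=\min_\eta\{\psi(\eta)+\Phi(w-\eta)\}$ be the anisotropic Moreau envelope. It is convex and has the same minimizers and minimal value as $\psi$.

**Proposition 4.1.** *Under either criterion there is an affine function $\ell_k\le-L(x^{k+1},\cdot)$ with the following property.*

*(i) Under (C1), condition (2.2) holds for $\psi$, $\lambda$ and $\varepsilon_k$.*

*(ii) Under (C2), condition (2.2) holds with these replaced by $F$, $\lambda'=\frac\lambda{2^p(p+1)}$ and $\varepsilon_k'=(1+2^p)\varepsilon_k$.*

The proof is in Appendix A. Under (C2) we use $\lambda'$ and $\varepsilon_k'$ in (3.4) and in step 3 of the algorithm, and leave the subproblem unchanged. We write $\Delta'_K(R)$ for the corresponding bound (3.9).

### 4.2 Rate of the primal-dual gap

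Define the ergodic primal iterate $\bar x^K=A_K^{-1}\sum_{k<K}a_kx^{k+1}$.

**Theorem 4.2.** *Under the assumptions of Theorem 3.2, the following hold for $K\ge1$ and $\|y-y^0\|_\nu\le R$.*

*(i) Under (C1), $L(\bar x^K,y)-\varrho(y^K)\le\Delta_K(R)$.*

*(ii) Under (C2), $L(\bar x^K,y)+F(y^K)\le\Delta'_K(R)$.*

*Proof.* We may assume $y\in\operatorname{dom}g^*$. By convexity and Proposition 4.1,

$$
L(\bar x^K,y)\le\frac1{A_K}\sum_{k<K}a_kL(x^{k+1},y)\le-\frac1{A_K}\sum_{k<K}a_k\ell_k(y).
$$

Now apply Theorem 3.2 to $\psi$ in case (i) and to $F$ in case (ii). ∎

For polynomial tolerances, the rate in (i) is optimal among methods that learn about the problem only through its subproblem solutions. To see this, note that the function $\psi$ of Theorem 3.5 is the negative dual of minimizing the conjugate $\psi^*(x)$ subject to $-x=0$. There, (C1) says exactly that $x^{k+1}=v^k\in\partial_{\varepsilon_k}\psi(u^k)$. The gap at $y=y^\star$ is at least $\psi(y^K)-\psi(y^\star)$, so Theorem 3.5 applies.

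### 4.3 Rates under linear equality constraints

Let $g=\delta_{\{0\}}$ and $\mathcal A(x)=Ax-b$, and put $\nu'=\nu/(\nu-1)$.

**Theorem 4.3.** *Let $\varepsilon_k=c/(k+1)^\alpha$ with $c\ge0$ and $0\le\alpha\le3p$. Choose $D$ as in Corollary 3.3, using the primed data under (C2). Put $\rho=\max\{1,\|y^\star\|_\nu\}$ and $R=\|y^0-y^\star\|_\nu+\rho$. Under either criterion,*

$$
\max\big\{\|A\bar x^K-b\|_{\nu'},\ |f(\bar x^K)-f(x^\star)|\big\}\le C_p\,\frac{\lambda^{-p}R^{p+1}+c}{K^{\mu(\alpha)}},
$$

*where $C_p$ depends only on $p$.*

*Proof.* Let $\Delta$ denote the right-hand side, $e=A\bar x^K-b$, and

$$
\sigma=f(\bar x^K)-f(x^\star)+\langle y^\star,e\rangle.
$$

The saddle-point property gives $\sigma\ge0$. Both $\psi(y^K)$ and $F(y^K)$ are at least $-f(x^\star)$. Hence Theorem 4.2, with the bound of Corollary 3.3, gives $L(\bar x^K,y)-f(x^\star)\le\Delta$ whenever $\|y-y^\star\|_\nu\le\rho$.

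Maximizing over these $y$ yields $\sigma+\rho\|e\|_{\nu'}\le\Delta$. This bounds $\|e\|_{\nu'}$, and also

$$
|f(\bar x^K)-f(x^\star)|\le\sigma+\|y^\star\|_\nu\|e\|_{\nu'}\le\Delta.\qquad∎
$$

For $\alpha=p+1$ and $\nu=r$, Theorems 4.2 and 4.3 improve the rate $K^{-p}$ of [21, Theorems 4.2 and 4.3] to $K^{-p-1/r}$.

## 5 Conclusion

Up to a factor $C^p$, the quantity (3.1) is the minimax error of convex minimization by inexact power proximal steps. At the tolerance of [21], the optimal exponent is $p+1/r$. A fixed anchor cannot reach it, while Algorithm 1 does so with the same subproblems, and the gain carries over to the ALM.

The lower bound uses a dimension that grows with $K$, so it does not exclude faster dimension-dependent rates. Our constants are not optimized, and we have not tested the method numerically.

## A Proof of Proposition 4.1

We drop the iteration indices. The point $u$ attains the maximum in the definition of $L_\lambda(x,w)$. The vector $v=\nabla\Phi(w-u)$ is a subgradient of $-L(x,\cdot)$ at $u$.

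"(i)": Let $\ell=-L(x,u)+\langle v,\cdot-u\rangle$. Then $\ell\le-L(x,\cdot)\le\psi$, and (C1) gives

$$
\psi(u)\le\ell(u)+\varepsilon=\ell(w)-\lambda\|v\|_*^{q+1}+\varepsilon.
$$

"(ii)": Let $\hat u$ minimize $\psi+\Phi(w-\cdot)$. We use two facts from [21, Proposition 4.1(ii) and its proof]: the identity $\inf_xL_\lambda(x,\cdot)=-F$, and the estimate $\Phi(u-\hat u)\le2^{p-1}\varepsilon$ under (C2).

Let $\ell=-L_\lambda(x,w)+\langle v,\cdot-w\rangle$. By convexity and $L_\lambda\ge L$,

$$
\ell\le-L_\lambda(x,\cdot)\le\min\{F,-L(x,\cdot)\}.
$$

Criterion (C2) reads $F(w)\le\ell(w)+\varepsilon$. Since $\Phi(w-u)\le2^p\big(\Phi(w-\hat u)+\Phi(u-\hat u)\big)$, we obtain

$$
\begin{aligned}
F(u)&\le\psi(\hat u)+\Phi(u-\hat u)=F(w)-\Phi(w-\hat u)+\Phi(u-\hat u)\\
&\le\ell(w)-2^{-p}\Phi(w-u)+(1+2^p)\varepsilon.
\end{aligned}
$$

Finally, $\Phi(w-u)=\frac\lambda{p+1}\|v\|_*^{q+1}$. ∎
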